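# The number of facets of the single row facility layout polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Amaral and Letchford associated a distance polytope with the single row facility layout problem, and found exponentially large classes of its facets. We determine, up to a constant factor in the exponent, how large a complete description can be. With $n$ facilities, there are $n^{\Theta(n^2)}$ facets when the lengths are polynomially bounded integers, and $2^{\Theta(n^3)}$ when all subset sums of the lengths are distinct. No choice of lengths gives a smaller or a larger order of growth. The lower bounds also hold for linear relaxations in the distance variables whose relative error is at most a certain fixed negative power of the total length. They are proved by combining quadratically many shifted star inequalities.

**Keywords** Facility layout · Polyhedral combinatorics · Facets · Subset sums

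**Mathematics Subject Classification** 90C57 · 52B05

## 1 Introduction

An instance of the single row facility layout problem (SRFLP) consists of facilities $N=\{1,\dots,n\}$, positive integer lengths $\ell_u$, and traffic intensities $c_{uv}\ge0$. A *layout* $\pi$ places the facilities side by side in some order. Writing $d^\pi_{uv}$ for the resulting distance between the centroids of $u$ and $v$, one seeks
$$\mathrm{OPT}(c)=\min_\pi\sum_{\{u,v\}\subset N}c_{uv}d^\pi_{uv}.$$
Amaral and Letchford [2] studied the *distance polytope* $P(n,\ell)$, which is the convex hull of the vectors $d^\pi$. They found several classes of facets and proposed searching for more. We ask how large the outcome of such a search has to be.

The answer depends on the arithmetic of the lengths. For an illustration, take two unit facilities $e,a$ and a set $C$ of three facilities with lengths $1,2,4$. Put $e$ at the left end, and let $t$ be the total length between $e$ and $a$. Then
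$$d_{ea}=t+1,\qquad \sum_{u\in C}\ell_ud_{au}=t^2-7t+28 .$$
On these layouts, each of the seven inequalities $(t-k)(t-k-1)\ge0$, $k=0,\dots,6$, is therefore linear in $d$. The one with $k=3$ is a *star* inequality of [2], and the others are shifts of it. With three equal lengths in $C$, there would be only three such inequalities.

Let $f(n,\ell)$ be the number of facets of $P(n,\ell)$. For $S\subseteq N$, let $s(S)$ be the number of distinct subset sums of the lengths in $S$, so that $|S|+1\le s(S)\le2^{|S|}$. We show that $\Omega(n^2)$ shifts can be chosen independently within a single inequality, and we prove matching upper bounds. For large $n$, the results are these.

- For every $\ell$, we have $s(N)^{\Omega(n^2)}\le f(n,\ell)\le 2^{O(n^3)}$.
- The number of facets is $n^{\Theta(n^2)}$ for polynomially bounded lengths, which includes the minimum linear arrangement problem. It is $2^{\Theta(n^3)}$ when all subset sums are distinct.
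- Let the lengths be at most $L$, and allow a relative error $\varepsilon\le n^{-2K}$, where $K$ is an absolute constant. For the worst such lengths, the number of inequalities in the distance variables needed to achieve this error for all $c\ge0$ is
$$2^{\Theta\left(n^2\min\{n,\ \log (nL),\ \log(1/\varepsilon)\}\right)}.$$

Section 2 surveys related work. Section 3 gives definitions and constructs a special face of $P(n,\ell)$, which is used in Sect. 4 to prove the lower bound. The upper bounds are in Sect. 5, and the two sides are put together in Sect. 6. Section 7 lists some open questions.

We write $\ell(S)=\sum_{u\in S}\ell_u$, $\Lambda=\ell(N)$ and $D=\binom n2$. Logarithms are binary, and implied constants are absolute unless stated otherwise. The following identity, which underlies the star inequalities in [2], will be used repeatedly:

**Proposition 1** *Let $u\notin S$, and suppose that the facilities in $S\cup\{u\}$ are consecutive in a layout. If the members of $S$ to the left of $u$ have total length $t$, then*
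$$\sum_{v\in S}\ell_vd_{uv}=\tfrac12\ell(S)\bigl(\ell(S)+\ell_u\bigr)-t\bigl(\ell(S)-t\bigr).\tag{1}$$

*Proof* The facilities on the left contribute $\int_0^t(x+\ell_u/2)\,dx=(t^2+\ell_ut)/2$. Those on the right contribute the same expression with $\ell(S)-t$ in place of $t$. □

## 2 Literature review

One line of work concerns polyhedra for layout problems:

- Amaral and Letchford [2] proved that their clique inequalities, their strengthened pure negative-type inequalities and, under a mild condition, the pure hypermetric inequalities induce facets of $P(n,\ell)$. These classes have $2^{\Theta(n)}$ members. They also introduced rounded psd inequalities, and star inequalities for general lengths.
- For unit lengths, Caprara et al. [5] found facets of the dominant of the polytope. Letchford et al. [12] showed that each facet of the cut cone gives a facet of the Minkowski sum of the polytope and that cone. In both cases, the inequalities need not induce facets of the polytope itself.
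- Sanjeevi and Kianfar [15] found facets for the formulation of Amaral [1], which has variables indexed by triples.

We know of no published lower bound on $f(n,\ell)$ beyond $2^{\Omega(n)}$.

Another line of work concerns the counting of faces:

- Since $P(n,\ell)$ has at most $n!/2$ vertices, the upper bound theorem [13] gives $f(n,\ell)\le n^{O(n^3)}$.
- A $k$-dimensional 0–1 polytope has at most $k^{O(k)}$ facets [7]. Bárány and Pór [3] showed that $k^{\Omega(k)}$ is attained, and Castillo and Ferroni [6] determined the exponent asymptotically. By our results, the distance polytope for unit lengths already has this order of growth. For distinct subset sums and large $n$, it has more facets than any 0–1 polytope of its dimension.
- Gusfield [10] bounded the number of breakpoints of a parametric shortest path by splitting paths in the middle. Versions with several parameters appear in [4, 9]. Hrubeš and Yehudayoff [11] proved a $2^{O(n)}$ bound for planar projections of the Birkhoff polytope. We use the same halving idea in Sect. 5.2, where the number of parameters is $D$.

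## 3 Distance polytopes: a special face

### 3.1 Definitions

By Theorem 1 of [2], $P(n,\ell)$ has dimension $D-1$, and its affine hull is the hyperplane
$$\sum_{\{u,v\}\subset N}\ell_u\ell_vd_{uv}=\frac16\Bigl(\Lambda^3-\sum_{u\in N}\ell_u^3\Bigr).\tag{2}$$

**Definition 1** Let $0\le\varepsilon\le1$. An *$\varepsilon$-description* is a finite system of linear inequalities in $d$, valid for $P(n,\ell)$, with the following property: for every $c\ge0$, the minimum of $c^Td$ subject to the system and (2) is at least $(1-\varepsilon)\mathrm{OPT}(c)$. The least size of such a system is denoted by $f_\varepsilon(n,\ell)$.

Clearly $f_\varepsilon(n,\ell)\le f(n,\ell)$.

Call a function on a set of layouts *tame* if it agrees there with an affine function $\alpha_0+\alpha^Td$ whose coefficients have absolute value at most $\Lambda^{O(1)}$. A linear combination of $\Lambda^{O(1)}$ tame functions, with multipliers of size $\Lambda^{O(1)}$, is tame. We nest this operation only a bounded number of times, so the exponents remain absolute constants.

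### 3.2 Some tame functions

Fix a facility $e$, and consider the layouts that have $e$ at an end. Mirror images have the same distance vector, so we always regard this end as the left one. Let $y_u$ be the total length to the left of $u$. For $u,v\ne e$, let $g(u,v)$ equal $d_{uv}$ if $u$ is left of $v$, and $0$ otherwise. Then
$$y_u=d_{eu}+(\ell_e-\ell_u)/2,\qquad g(u,v)=(d_{uv}+d_{ev}-d_{eu})/2 .$$
Both functions are thus tame. By (1) with $S=N\setminus\{u\}$, so is $y_u^2$.

A *domino* is an ordered pair $X=(x,x')$ of facilities other than $e$, with $x$ required to be immediately left of $x'$. When this requirement holds, the indicator of the event that $X$ is left of a facility $u\notin X\cup\{e\}$ is tame, because
$$[X\text{ is left of }u]=2\bigl(g(x,u)-g(x',u)\bigr)/\ell(X).\tag{3}$$

### 3.3 The face

Let $C\subset N$ and integers $p,q$ satisfy
$$|C|\ge3,\qquad p\ge3,\qquad q\ge1,\qquad n=|C|+2p+2q+11.\tag{4}$$
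Assign the facilities outside $C$, in any way, to the following roles: the facility $e$; single facilities $a_1,\bar a_1,\dots,a_p,\bar a_p$; dominoes $B_0,\dots,B_q$; and dominoes $W_1,\dots,W_4$, called *walls*. Let $\mathcal G$ be the set of layouts that obey five rules.

- **(R1)** The facility $e$ is at the left end.
- **(R2)** All domino requirements hold. Each of the three lists $a_1,\bar a_1,\dots,a_p,\bar a_p$ and $B_0,\dots,B_q$ and $W_1,\dots,W_4$ appears from left to right in the stated order.

The walls now divide the row into zones $1,\dots,5$.

- **(R3)** All of $C$ is in zone 3. Each $a_i$ is in zone 1, 3 or 4, and each $\bar a_i$ is in zone 1 or 4. The domino $B_0$ is in zone 2 or 3, and every other $B_j$ is in zone 2 or 5.
- **(R4)** Exactly one $a_i$ is in zone 3. If $B_0$ is in zone 2, then so is $B_1$.
- **(R5)** The domino $B_0$ is left of the $a_i$ in zone 3.

These rules define a face of $P(n,\ell)$:

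**Lemma 1** *There is a tame function $\Gamma$ on the set of all layouts which is $0$ on $\mathcal G$ and, up to mirror images, at least $1$ elsewhere.*

*Proof* For each rule, we give a tame penalty on the layouts that obey the earlier rules. The penalty is $0$ if the rule holds, and at least $1$ otherwise.

For (R1), take $\Lambda(\Lambda-\ell_e)/2-\sum_{u\ne e}\ell_ud_{eu}$. By (1), this is the product of the total lengths on the two sides of $e$.

For (R2), add up $g(v,u)$ over all $u$ required to precede $v$, and $d_{xx'}-\ell(X)/2$ over all dominoes $X=(x,x')$.

By (3), the indicator that a given facility lies in a given zone is now tame. For (R3), add up the indicators of the forbidden placements.

For (R4), take
$$\Bigl(1-\sum_i[a_i\text{ in zone }3]\Bigr)+\bigl([B_0\text{ in zone }2]-[B_1\text{ in zone }2]\bigr).$$
The first bracket is non-negative because some $\bar a_k$ lies between any two of the $a_i$. The second is non-negative because $B_0$ precedes $B_1$.

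For (R5), take $\sum_i\bigl([a_i\text{ is left of }B_0]-[a_i\text{ in zone }1]\bigr)$.

Finally, let $\gamma_1,\dots,\gamma_5$ be the affine functions that represent the penalties. Put $\Gamma_1=\gamma_1$ and $\Gamma_k=(1+\max_\pi|\gamma_k(d^\pi)|)\,\Gamma_{k-1}+\gamma_k$. Then $\Gamma=\Gamma_5$ has the required properties. □

A layout in $\mathcal G$ has *type* $(i,j)$ if $a_i$ is in zone 3 and exactly $j$ of $B_1,\dots,B_q$ are in zone 2. It is *regular* if $j\ge1$. The regular layouts of type $(i,j)$ are precisely those of the form
$$e\ a_1\bar a_1\cdots a_{i-1}\bar a_{i-1}\ \ W_1\ \ B_0\cdots B_j\ \ W_2\ \ \boxed{C\cup\{a_i\}}\ \ W_3\ \ \bar a_i\,a_{i+1}\cdots\bar a_p\ \ W_4\ \ B_{j+1}\cdots B_q,$$
with an arbitrary order inside the box. In type $(i,0)$, zone 2 is empty and $B_0$ joins the box, anywhere to the left of $a_i$. In all cases, the type fixes the position of every facility outside zone 3.

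For a layout of type $(i,j)$, let $t$ be the total length of the members of $C$ to the left of $a_i$. Let $t_0$ be the total length of those to the left of $B_0$. Then $0\le t_0\le t$, and $t_0=0$ on regular layouts. Let $\chi_{ij}$ be the indicator of type $(i,j)$. The point of the construction is that each type has its own copy of $t$:

**Lemma 2** *The functions $\chi_{ij}$, $\chi_{ij}t$, $t^2$ and $t_0^2$ are tame on $\mathcal G$.*

*Proof* Let $1\le k\le p$ and $0\le m\le q$. In type $(i,j)$, the domino $B_m$ is left of $a_k$ if and only if $i\le k$ and $j\ge m$. So each $\chi_{km}$ is a signed sum of at most four indicators of the form (3). It follows that any function of size $\Lambda^{O(1)}$ that depends only on the type is tame.

Let $m\ge1$, and let $b$ be the first member of $B_m$. Each of the functions
$$g(b,a_k)-\sum_{j\ge m}\chi_{kj}t\qquad\text{and}\qquad y_{a_k}-\sum_{j\ge0}\chi_{kj}t$$
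depends only on the type. The two sums are therefore tame, and taking differences shows that every $\chi_{kj}t$ is tame.

The second expression also shows that $y_{a_k}^2-\sum_{j\ge0}\chi_{kj}t^2$ is a combination of the functions $\chi_{ij}$ and $\chi_{ij}t$, with multipliers $O(\Lambda^2)$. Summing over $k$, we find that $t^2$ is tame.

Now let $b$ be the first member of $B_0$. Since $y_b-t_0$ depends only on the type, $t_0$ is tame. By (R5), the members of $C$ to the left of $b$ form a block adjacent to $b$. Thus (1) gives $\sum_{u\in C}\ell_ug(u,b)=(t_0^2+\ell_bt_0)/2$, and $t_0^2$ is tame. □

## 4 Valid inequalities and the lower bound

### 4.1 Shifted star inequalities

A *pattern* $\tau$ assigns to each $(i,j)$, with $1\le i\le p$ and $1\le j\le q$, two consecutive values $\tau_{ij}<\tau'_{ij}$ from the sorted list of distinct subset sums of $C$. We require that
$$\tau_{1j}=0\quad\text{and}\quad\tau'_{2j}=\ell(C)\qquad(j=1,\dots,q).\tag{5}$$
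There are $(s(C)-1)^{(p-2)q}$ patterns, and each yields a valid inequality:

**Proposition 2** *For every pattern $\tau$, there is an affine function $\Phi_\tau$, with coefficients of size $\Lambda^{O(1)}$, which is non-negative on $P(n,\ell)$ and satisfies*
$$\Phi_\tau=\begin{cases}(t-\tau_{ij})(t-\tau'_{ij})&\text{on layouts of type }(i,j),\ j\ge1,\\ t^2-t_0^2&\text{on layouts of type }(i,0).\end{cases}\tag{6}$$

*Proof* The right-hand side of (6) equals
$$t^2-t_0^2+\sum_{i=1}^p\sum_{j=1}^q\bigl(\tau_{ij}\tau'_{ij}\,\chi_{ij}-(\tau_{ij}+\tau'_{ij})\,\chi_{ij}t\bigr),$$
which is tame on $\mathcal G$ by Lemma 2. It is non-negative there, since $t$ is a subset sum of $C$ and $t_0\le t$. Take an affine function representing it, and add a multiple of $\Gamma$, of size $\Lambda^{O(1)}$, to make it non-negative on all other layouts. □

Call a layout in $\mathcal G$ *tight* if $\Phi_\tau$ vanishes on it. A layout of type $(i,0)$ is tight exactly when $B_0$ is adjacent to $a_i$. The purpose of these layouts is to force the same coefficient of $t^2$ in all regular types, as we show next.

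### 4.2 Rigidity

The following proposition is proved by exchange arguments of the kind used in [2], with the errors tracked:

**Proposition 3** *Let $\tau$ be a pattern, and let $\Psi=\alpha_0+\alpha^Td$ satisfy $|\Psi|\le\delta$ on all tight layouts. Then there is a real number $\lambda$ such that $\Psi=\lambda\Phi_\tau+O(\Lambda^4\delta)$ on all regular layouts.*

*Proof* Put $\beta_{uv}=\alpha_{uv}/(\ell_u\ell_v)$. For $X\subseteq N\setminus\{u,v\}$, define
$$\theta_{uv}(X)=\sum_{w\in X}\ell_w(\beta_{uw}-\beta_{vw}),\qquad \Delta_{uv}(X)=2\theta_{uv}(X)-\theta_{uv}(N\setminus\{u,v\}).$$
Suppose that $u$ is immediately left of $v$, and that $X$ is the set of facilities left of both. Exchanging them moves $u$ right by $\ell_v$ and $v$ left by $\ell_u$. This changes $\Psi$ by $\ell_u\ell_v\Delta_{uv}(X)$. In particular, $\Delta_{uv}(X)=O(\delta)$ if both layouts are tight.

*Step 1: coefficients within $C$.* Let $u,v,w\in C$ be distinct. Take two layouts of type $(1,0)$ in which zone 3 ends with $B_0,a_1$. Let this zone begin with $u,v,w$ in the first, and with $w,u,v$ in the second. Exchanging $u$ and $v$ preserves tightness in both. Subtracting the two resulting estimates gives $\beta_{uw}-\beta_{vw}=O(\delta)$.

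Any two pairs in $C$ are linked by at most two such comparisons. Subtracting a multiple of equation (2) from $\Psi$ does not change its value on any layout, so we may assume that
$$\beta_{uv}=O(\delta)\qquad(\{u,v\}\subset C).\tag{7}$$

*Step 2: moving past $B_0$ and $a_i$.* Fix $i$ and distinct $u,v\in C$. Take two layouts of type $(i,0)$ in which zone 3 begins with $B_0,a_i,u$ and with $v,B_0,a_i,u$, respectively. In each, move $u$ to the immediate left of $B_0$ by three exchanges. The initial and final layouts are tight, so both total changes in $\Psi$ are $O(\delta)$. They differ by
$$2\ell_u\ell_v\sum_{x\in B_0\cup\{a_i\}}\ell_x(\beta_{xv}-\beta_{uv}).$$
Using (7), we obtain
$$\ell_{a_i}\beta_{a_iv}=-\sum_{x\in B_0}\ell_x\beta_{xv}+O(\Lambda\delta)\qquad(1\le i\le p,\ v\in C).\tag{8}$$

*Step 3: using condition (5).* Let $X_i$ be the set of facilities left of zone 3 in type $(i,0)$. In a regular type $(i,j)$, the corresponding set is $X_i\cup Y_j$, where $Y_j=B_0\cup\dots\cup B_j$. Fix distinct $u,v\in C$. The following layouts are tight, and remain so when $u$ and $v$ are exchanged.

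| Type | Zone 3 | Conclusion |
|---|---|---|
| $(i,0)$ | $u,v,\dots,B_0,a_i$ | $\Delta_{uv}(X_i)=O(\delta)$ |
| $(2,j)$, $j\ge1$ | $u,v,\dots,a_2$ | $\Delta_{uv}(X_2\cup Y_j)=O(\delta)$ |
| $(1,1)$ | $a_1,u,v,\dots$ | $\Delta_{uv}(X_1\cup Y_1\cup\{a_1\})=O(\delta)$ |

The first two rows give $\theta_{uv}(Y_j)=O(\delta)$, and therefore
$$\Delta_{uv}(X_i\cup Y_j)=O(\delta)\qquad(1\le i\le p,\ 1\le j\le q).\tag{9}$$
The third row now gives $\ell_{a_1}(\beta_{a_1u}-\beta_{a_1v})=O(\delta)$. Since the sum in (8) does not depend on $i$, there is a single number $\lambda$ such that
$$\ell_{a_i}\beta_{a_iv}=\lambda+O(\Lambda\delta)\qquad(1\le i\le p,\ v\in C).\tag{10}$$

*Step 4: evaluating $\Psi$.* Fix a regular type $(i,j)$, and write $a=a_i$. Let $X$ and $X'$ be the sets of facilities to the left and to the right of zone 3. For $x\in C\cup\{a\}$, put
$$h_x=\sum_{w\in X}\ell_w\beta_{xw}-\sum_{w\in X'}\ell_w\beta_{xw}.$$
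For $u,v\in C$, we have $\Delta_{uv}(X)=h_u-h_v-\theta_{uv}\bigl((C\cup\{a\})\setminus\{u,v\}\bigr)$. By (7), (9) and (10), there is thus a number $h$ with $h_u=h+O(\Lambda\delta)$ for all $u\in C$.

On layouts of this type, only zone 3 varies, so
$$\Psi=\text{const}+\sum_{x\in C\cup\{a\}}\ell_xh_xy_x+\sum_{u\in C}\alpha_{au}d_{au}+\sum_{\{u,v\}\subset C}\alpha_{uv}d_{uv}.$$
The quantity $\sum_{x\in C\cup\{a\}}\ell_xy_x$ is unchanged by exchanges within zone 3, and $y_a=t+\text{const}$. Hence the first sum is $\ell_a(h_a-h)t+\text{const}+O(\Lambda^3\delta)$. By (10) and (1), the second is $\lambda(t^2-\ell(C)t)+\text{const}+O(\Lambda^3\delta)$. By (7), the third is $O(\Lambda^3\delta)$.

Consequently, on this type,
$$\Psi-\lambda\Phi_\tau=\mu t+\nu+O(\Lambda^3\delta)$$
for some constants $\mu,\nu$. The tight layouts show that $\mu t+\nu=O(\Lambda^3\delta)$ at the two distinct integers $\tau_{ij},\tau'_{ij}\in[0,\Lambda]$. It is therefore $O(\Lambda^4\delta)$ throughout $[0,\Lambda]$. □

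### 4.3 Counting the inequalities

We can now show that each pattern needs an inequality of its own:

**Proposition 4** *There is an absolute constant $K\ge1$ such that, whenever (4) holds and $0\le\varepsilon\le\Lambda^{-K}$,*
$$f_\varepsilon(n,\ell)\ge\bigl(s(C)-1\bigr)^{(p-2)q}.$$

*Proof* Let $\Psi_1\ge0,\dots,\Psi_m\ge0$ be an $\varepsilon$-description, and fix a pattern $\tau$. Add a multiple of the vector $(\ell_u\ell_v)$ to the linear part of $\Phi_\tau$, so as to obtain a vector $c\ge0$ with entries of size $\Lambda^{O(1)}$. The minimum of $\Phi_\tau$ over $P(n,\ell)$ is zero. So $c^Td=\mathrm{OPT}(c)+\Phi_\tau(d)$ on the hyperplane (2), and the minimum of $\Phi_\tau$ over the relaxation is $-\delta$, where
$$0\le\delta\le\varepsilon\,\mathrm{OPT}(c)\le\Lambda^{O(1)-K}.$$

By linear programming duality, $\Phi_\tau+\delta=\sum_k\mu_k\Psi_k$ on the hyperplane, with all $\mu_k\ge0$. By Carathéodory's theorem, we may assume that at most $D$ multipliers are positive. Every term is non-negative on layouts, and therefore lies between $0$ and $\delta$ on tight layouts.

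Since $s(C)\ge4$, there is a regular layout $\pi$ with $1\le\Phi_\tau(d^\pi)\le\Lambda^2$. One of the terms, say $\Psi=\mu_k\Psi_k$, satisfies $\Psi(d^\pi)\ge1/D\ge2\Lambda^{-2}$. Proposition 3 gives a number $\lambda$ such that $|\Psi-\lambda\Phi_\tau|\le\eta$ on regular layouts, where $\eta=O(\Lambda^4\delta)$. Choose $K$ large enough to guarantee $\eta<\Lambda^{-4}/2$. Evaluating at $\pi$ then gives $\lambda\ge\Lambda^{-4}>2\eta$.

The function $\Phi_\tau$ takes non-negative integer values on $\mathcal G$. A regular layout is therefore tight if and only if $\Psi\le\eta$ on it. In other words, the set $Z_\tau$ of tight regular layouts is a sublevel set of $\Psi_k$ among the regular layouts. Assign the index $k$ to $\tau$.

Suppose that two patterns $\tau$ and $\sigma$ receive the same index. Then one of $Z_\tau$ and $Z_\sigma$ contains the other. In type $(i,j)$, the values of $t$ that occur in $Z_\tau$ are exactly $\tau_{ij}$ and $\tau'_{ij}$, and likewise for $\sigma$. This forces $\tau=\sigma$. Thus $m$ is at least the number of patterns. □

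It remains to choose $C$ well:

**Theorem 1** *For all $n\ge36$, all positive integer length vectors $\ell$, and all $0\le\varepsilon\le\Lambda^{-K}$,*
$$f(n,\ell)\ \ge\ f_\varepsilon(n,\ell)\ \ge\ s(N)^{(1/108-o(1))n^2},$$
*where the $o(1)$ term depends only on $n$.*

*Proof* Take $p=q=\lfloor n/6\rfloor-3$, so that (4) prescribes a size $|C|>n/3$. Cover $N$ by three sets $C_1,C_2,C_3$ of that size. Since $s(N)\le s(C_1)s(C_2)s(C_3)$, one of them, $C$, has $s(C)\ge s(N)^{1/3}$. Also $s(C)>n/3$, so $s(C)-1\ge s(C)^{1-o(1)}$. Now apply Proposition 4, noting that $(p-2)q=(1/36-o(1))n^2$. □

## 5 Upper bounds

This section gives three bounds, which are suited to short facilities, long facilities and limited accuracy, respectively.

### 5.1 A bound in terms of the lengths

The first comes from a standard barycentre argument:

**Proposition 5** *For all $n\ge3$ and all $\ell$, we have $f(n,\ell)\le\min\{D\Lambda+1,\ s(N)^{1+\log D}\}^D$.*

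*Proof* In each facet, choose $D$ vertices, with repetition allowed, that span it affinely. Their average lies in the relative interior of the facet, so their sum determines the facet. Coordinate $uv$ of the sum has the form $D(\ell_u+\ell_v)/2+\sum_wm_w\ell_w$, with $m_w\in\{0,\dots,D\}$. This takes at most $D\Lambda+1$ values. Expanding the $m_w$ in binary shows that it also takes at most $s(N)^{1+\log D}$ values. □

### 5.2 A bound independent of the lengths

Our second bound removes the factor $\log n$ from the exponent given by the upper bound theorem. We combine halving [10, 11] with the fact that a minimum-norm point is determined by few constraints, an idea familiar from support vector machines and sample compression [8].

**Theorem 2** *For every $\ell$, the polytope $P(n,\ell)$ has at most $6^{\,n^3+O(n^2\log^2n)}$ faces, counting those of all dimensions.*

*Proof* Let $\mathrm{cut}(S)\in\{0,1\}^D$ indicate the pairs that have exactly one member in $S$. An *interval* is a pair $I=(S,T)$ with $S\subsetneq T\subseteq N$, and its *size* is $|T\setminus S|$. To an ordering of $T\setminus S$, associate the vector
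$$\sum_{u\in T\setminus S}\frac{\ell_u}{2}\bigl(\mathrm{cut}(S_u)+\mathrm{cut}(S_u\cup\{u\})\bigr),$$
where $S_u$ consists of $S$ and the predecessors of $u$. For the interval $(\emptyset,N)$, this is the distance vector of the layout (compare [2, Proposition 2]). Indeed, $u$ contributes $\ell_u$ to each pair that it lies between, and $\ell_u/2$ to each pair that contains it.

A *middle* of an interval $(S,T)$ of size $m\ge2$ is a set $M$ with $S\subset M\subset T$ and $|M\setminus S|=\lfloor m/2\rfloor$. For each middle $M$, we call $(S,M)$ and $(M,T)$ *children* of the interval. Every ordering splits at a unique middle into orderings of two children, and its vector is the sum of theirs.

Given $c\in\mathbb R^D$, call an ordering *optimal* if its vector has the least inner product with $c$ among the orderings of its interval. Call a middle *optimal* if some optimal ordering splits there. For a family $\mathcal I$ of intervals, let $\overline{\mathcal I}$ be its closure under taking children. The *table* of $c$ on $\mathcal I$ lists the optimal middles of all intervals in $\overline{\mathcal I}$.

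An ordering is optimal exactly when its middle and both its halves are optimal. So the table on $\{(\emptyset,N)\}$ determines the face of $P(n,\ell)$ on which $c$ is minimised, and it suffices to count tables.

Let $F(m)$ be the largest number of tables, as $c$ varies, on a family of at most $4D$ intervals of size at most $m$. Then $F(1)=1$. We claim that, for $m\ge2$,
$$F(m)\le(1+8D\cdot6^m)^D\,F(\lceil m/2\rceil).\tag{11}$$

Fix such a family $\mathcal I$, and a table that arises from a vector $c$. For $I=(S,T)\in\overline{\mathcal I}$ of size at least two, let $M_I$ be the lexicographically first optimal middle. Define recursively $z(I)=z(S,M_I)+z(M_I,T)$, where for size one $z(I)$ is the vector of the only ordering. Then $z(I)$ is the vector of an optimal ordering, and it is determined by the table on $\{I\}$. For each middle $M$ of $I$, put
$$w(I,M)=z(S,M)+z(M,T)-z(S,M_I)-z(M_I,T).\tag{12}$$
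Let $Q$ be the polyhedron of all $\gamma\in\mathbb R^D$ that satisfy, for every $I\in\overline{\mathcal I}$ and every middle $M$ of $I$,
$$\gamma^Tw(I,M)=0\ \text{ if $M$ is optimal for $c$},\qquad \gamma^Tw(I,M)\ge1\ \text{ otherwise}.$$

A large multiple of $c$ lies in $Q$. Moreover, every $\gamma\in Q$ has the same table as $c$. To see this, suppose inductively that $z$ gives a $\gamma$-optimal vector for each child of $I$. The least $\gamma$-cost of an ordering that splits at $M$ is then $\gamma^Tz(I)+\gamma^Tw(I,M)$. So $\gamma$ and $c$ have the same optimal middles in $I$, and $z(I)$ is $\gamma$-optimal.

Let $\gamma^*$ be the point of $Q$ with least Euclidean norm. It lies in the span of those $w(I,M)$ whose constraints hold with equality at $\gamma^*$. Otherwise, its component orthogonal to that span could be shrunk slightly. Choose a basis $w_1,\dots,w_r$ of the span from among these vectors, where $r\le D$. Then $\gamma^*$ is determined by the $w_k$ and the values $w_k^T\gamma^*\in\{0,1\}$.

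For each basis vector $w(I,M)$, record the quadruple $(I,M,M_I,w(I,M)^T\gamma^*)$. Record also the table of $c$ on the family of at most $4r$ children that occur in (12) for these vectors. This information determines the $w_k$, hence $\gamma^*$, and hence the original table.

To count the records, note that $I=(S,T)$ descends from some $(S_0,T_0)\in\mathcal I$. The triple $(I,M,M_I)$ is specified by giving one of six labels to each element of $T_0\setminus S_0$. The element is in $S$, or outside $T$, or in $T\setminus S$ with one of four membership patterns for $M$ and $M_I$. So there are at most $4D\cdot6^m\cdot2$ quadruples, and at most $(1+8D\cdot6^m)^D$ lists of them. For each list, there are at most $F(\lceil m/2\rceil)$ tables on the children. This proves (11).

Finally, apply (11) $\lceil\log n\rceil$ times, starting from $m=n$. The successive values of $m$ sum to at most $2n+\lceil\log n\rceil$, so
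$$F(n)\le(9D)^{D\lceil\log n\rceil}\,6^{D(2n+\lceil\log n\rceil)}\le6^{\,n^3+O(n^2\log^2n)}.\qquad\square$$

### 5.3 A bound in terms of the accuracy

The third bound is obtained by rounding the traffic intensities:

**Proposition 6** *For every $\ell$ and every $0<\varepsilon\le1$, we have $f_\varepsilon(n,\ell)\le(5n^4/\varepsilon)^D$.*

*Proof* Let $m=\lceil n^3/\varepsilon\rceil$ and $V=\{k/(m\ell_w):k=0,\dots,2m,\ w\in N\}$. Then $|V|\le5n^4/\varepsilon$. Take the inequalities $\bar c^Td\ge\mathrm{OPT}(\bar c)$ for all $\bar c\in V^D$. They imply that $d\ge0$.

Let $c\ge0$ be non-zero, scaled so that $\mathrm{OPT}(c)=1$. Round each entry down into $V$ to obtain $\bar c$. Since $c^Td\ge\bar c^Td$ on the relaxation, it suffices to show that $\mathrm{OPT}(\bar c)\ge1-\varepsilon$.

Fix a layout. For a pair $u,v$, let $w$ be a longest facility among $u$, $v$ and those between them. Then $\ell_w/2\le d_{uv}\le n\ell_w$. If $c_{uv}\ge2/\ell_w$ for some pair, then $\bar c_{uv}d_{uv}\ge1$. Otherwise $(c_{uv}-\bar c_{uv})d_{uv}\le n/m$ for every pair, and so $\bar c^Td\ge1-Dn/m\ge1-\varepsilon$. □

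## 6 Matching bounds

We first collect the consequences for the number of facets:

**Corollary 1** *The following hold for all sufficiently large $n$.*

1. *Every $\ell$ satisfies $n^{\Omega(n^2)}\le f(n,\ell)\le2^{O(n^3)}$.*
2. *If all lengths are at most $n^k$, then $f(n,\ell)=n^{\Theta(n^2)}$, with the upper constant depending on $k$.*
3. *If all subset sums of the lengths are distinct, then $f(n,\ell)=2^{\Theta(n^3)}$.*
4. *If the lengths are independent and uniform in $\{1,\dots,L\}$, then $\log f(n,\ell)=\Theta(n^2\min\{n,\log(nL)\})$ with probability at least $1-n^{-1/2}$.*

*Proof* The upper bounds follow from Proposition 5 and Theorem 2. The lower bounds in the first three parts follow from Theorem 1, since $s(N)>n$ always, and $s(N)=2^n$ in the third part.

In the fourth part, $s(N)>n$ suffices when $L\le n$. Otherwise, let $r=\min\{n,\lfloor\frac12\log_3L\rfloor\}$. A fixed non-trivial combination of the first $r$ lengths, with coefficients in $\{0,\pm1\}$, vanishes with probability at most $1/L$. Hence $s(N)\ge\max\{n,2^r\}$, except with probability at most $3^r/L\le n^{-1/2}$. Now apply Theorem 1. □

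Our last result describes the joint effect of the lengths and the accuracy. When $\varepsilon=0$, we read $\log(1/\varepsilon)$ as infinite.

**Theorem 3** *For all sufficiently large $n$, all integers $L\ge1$, and all $0\le\varepsilon\le n^{-2K}$,*
$$\max_{\ell\in\{1,\dots,L\}^n}\log f_\varepsilon(n,\ell)=\Theta\bigl(n^2\min\{n,\ \log(nL),\ \log(1/\varepsilon)\}\bigr).$$

*Proof* The three upper bounds are given by Theorem 2, Proposition 5 and Proposition 6, respectively. For the lower bound, let
$$r=\Bigl\lfloor\min\Bigl\{n,\ \log L,\ \frac{\log(1/\varepsilon)}{2K}\Bigr\}\Bigr\rfloor .$$
Give $r$ facilities the lengths $1,2,\dots,2^{r-1}$, and give the others length one. Then $\Lambda\le n2^r$, so $\varepsilon\le\Lambda^{-K}$. Moreover, $\log s(N)\ge\max\{r,\log n\}\ge(r+\log n)/2$. Theorem 1 completes the proof. □

## 7 Concluding remarks

The facet classes of [2] have $2^{\Theta(n)}$ members, whereas a complete description needs $n^{\Omega(n^2)}$ inequalities for every choice of lengths. Thus no family whose members are specified by $o(n^2\log n)$ bits can be complete for large $n$, or even achieve relative error $\Lambda^{-K}$ for all $c\ge0$. This covers families indexed by a bounded number of subsets, orderings and graphs on $N$. When the subset sums are distinct, the same holds with $o(n^3)$ bits.

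These bounds concern families of inequalities in the distance variables. They do not bound the running time of a cutting-plane algorithm on a given instance. Nor do they apply to extended formulations: the dynamic programme of [14] gives one with $O(n2^n)$ variables.

Three questions remain open. First, Theorem 1 and Proposition 5 determine $\log f(n,\ell)$ to within a factor $O(\log n)$ for each individual $\ell$. Is it always $\Theta(n^2\log s(N))$? Second, what is the order of $\log f_\varepsilon(n,\ell)$ for constant $\varepsilon$, which our lower bound does not cover? Third, we have shown that different patterns require different facets, but not that the inequalities $\Phi_\tau\ge0$ themselves induce facets. It would be useful to lift them explicitly, and to test the simplest of them as cutting planes.
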